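# Bounded Groups Suffice for Bayesian Multiple Testing Under Totally Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When hypotheses are dependent, the Bayes decision on each of them involves all the test statistics. In practice one borrows strength within small groups. We prove that small groups lose almost nothing under every multivariate totally positive (MTP₂) prior. With conditionally independent test statistics, the posterior probabilities of the $m$ hypotheses are reproduced to mean square error $\varepsilon^2$ by groups whose size depends only on $\varepsilon$ and on the signal strength. The size depends neither on $m$ nor on the prior. No graph, mixing condition or bound on the interactions is assumed, so ferromagnetic Ising priors on all graphs and at all temperatures are covered. It follows that bounded groups nearly attain the oracle power at a given false discovery rate and the optimum of the non-marginal criterion of Chandra and Bhattacharya. It also follows that every binary MTP₂ law has approximate Markov blankets of bounded size. The theorem fails if total positivity is weakened to positive association.

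**MSC 2020 subject classifications:** Primary 62F15, 62J15; secondary 60E15, 62C10.

**Keywords:** Bayesian multiple testing, Dependence, False discovery rate, FKG inequality, Junta, Total positivity.

## 1 Introduction

Under the usual criteria, Bayesian multiple testing procedures rank the hypotheses by their posterior probabilities (Müller et al., 2004; Sarkar et al., 2008). Sun and Cai (2009) showed that a model for the dependence among the hypotheses can increase power considerably. Chandra and Bhattacharya (2019) brought the dependence into the loss function as well, by attaching a group of related hypotheses to each hypothesis.

Under general dependence, each posterior probability is a function of all $m$ statistics and is given by a sum over $2^m$ configurations. Local substitutes are therefore common. Vo et al. (2019) work on a small subgraph around each hypothesis. Karmakar et al. (2022) condition on a fixed neighbourhood of statistics and prove optimality among rules using those neighbourhoods. This leaves open how much is lost against the unrestricted oracle.

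The locality theorems known to us rest on weak dependence, on geometry or on a special form of the model. Xie et al. (2011) treat short range dependence among the statistics. Rebeschini and van Handel (2015) treat monotone lattice fields with a unique Gibbs measure. Dembo and Montanari (2010) treat Ising models in a positive field on locally tree-like graphs. For observations on the edges of a graph, El Alaoui and Montanari (2021) prove that local estimation is optimal on amenable graphs when a few labels are revealed, and that it can fail on random regular graphs. Echave-Sustaeta Rodríguez et al. (2026) sparsify Gaussian MTP₂ laws by spectral methods.

In this article we show that total positivity alone makes bounded groups sufficient. Interactions may have any order, range and strength, and there may be many coexisting phases.

### 1.1 The model and the non-marginal procedure

Let $r_i=1$ if the $i$-th null hypothesis is false and $r_i=0$ otherwise. Let $\pi$ be the prior of $r=(r_1,\dots,r_m)$. Given $r$, the statistics $X_1,\dots,X_m$ are independent and $X_i$ has law $P_{ir_i}$. The sample spaces are arbitrary, and $P_{i1}$ may be a mixture over effect sizes. For $G\subseteq\{1,\dots,m\}$ put $X_G=(X_j)_{j\in G}$ and
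$$v_i=P(r_i=1\mid X),\qquad v_i^G=P(r_i=1\mid X_G).$$
We write $\operatorname{Av}_i$ for $m^{-1}\sum_{i=1}^m$. The letter $C$ denotes absolute constants, which may change from line to line.

A decision is a vector $d\in\{0,1\}^m$, where $d_i=1$ means rejection. Given sets $N_i\ni i$ and $\beta\in(0,1)$, the non-marginal procedure maximizes
$$\Psi_\beta(d)=\sum_{i}d_i\{w_i(d)-\beta\},\qquad w_i(d)=P\big(r_i=1,\ r_j=d_j\ \forall j\in N_i\setminus\{i\}\mid X\big).\tag{1.1}$$
For $N_i=\{i\}$ it rejects when $v_i>\beta$. This is the Bayes rule for the additive loss
$$\sum_i\{\beta d_i(1-r_i)+(1-\beta)(1-d_i)r_i\}.\tag{1.2}$$

### 1.2 The size of the groups

Chandra and Bhattacharya (2016, Section 1.2) recommend small groups, on the ground that weakly related hypotheses add little information. Their theory keeps $m$ fixed and lets the sample size grow. Their consistency theorem applies to every choice of groups, so it cannot say what small groups lose. We keep the information per hypothesis fixed and let $m$ be arbitrary. The question is then whether many weak dependences can together carry information that no bounded group contains.

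### 1.3 Error measures

For a rule $d=d(X)$, define the posterior false discovery rate and the expected number of true positives by
$$FDR_X(d)=\frac{\sum_i d_i(1-v_i)}{\sum_i d_i\vee1},\qquad TP(d)=E\sum_i d_ir_i .$$
The expectation of $FDR_X(d)$ is the Bayesian false discovery rate.

Section 2 states the main theorem. Section 3 gives its consequences for the error measures, Section 4 gives examples and counterexamples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Sufficiency of bounded groups

### 2.1 The main theorem

We make two assumptions. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**(A1)** The prior is MTP₂: $\pi(x)\pi(x')\le\pi(x\vee x')\pi(x\wedge x')$ for all $x,x'\in\{0,1\}^m$.

**(A2)** For some $\tau>0$, the total variation distance $d_{TV}(P_{i0},P_{i1})$ is at least $\tau$ for every $i$.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\varepsilon\le1$. There are non-random groups $G_i\ni i$ such that*
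$$\max_i|G_i|\le K(\varepsilon,\tau):=\exp\{(2/(\varepsilon\tau))^C\}\qquad\text{and}\qquad \operatorname{Av}_iE\big(v_i-v_i^{G_i}\big)^2\le\varepsilon^2 .$$

Applied to erasure noise, the theorem gives a statement about MTP₂ laws themselves. Write $r_{-i}=(r_j)_{j\ne i}$.

**Corollary 2.** *Assume (A1), and let $0<\varepsilon\le1$. There are sets $G_i\not\ni i$ of size at most $\exp\{(2/\varepsilon)^C\}$ such that*
$$\operatorname{Av}_iE\big\{P(r_i=1\mid r_{-i})-P(r_i=1\mid r_{G_i})\big\}^2\le\varepsilon^2 .$$

### 2.2 Outline of the proof and its sources

For the analysis only, we reveal the states of a small random *pilot* set of hypotheses. We then generate the statistics one at a time from independent normal innovations. The proof has four parts.

1. Given the pilot, a typical posterior probability is close to a function of boundedly many innovations, that is, to a *junta* (Lemma S1).
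2. At a suitable pilot size, the pilot affects it only through one real number (Lemma S2).
3. This number can be estimated from boundedly many statistics (Lemmas S3 and S4).
4. With the statistics in a group held fixed, raising the other statistics raises the posterior probability but lowers the innovations of the group. The FKG inequality then turns a junta in the innovations into a junta in the statistics.

Several tools are borrowed. The pilot is the pinning device of Montanari (2008) and Raghavendra and Tan (2012). Graham and Grimmett (2006) used sequential encoding to prove influence inequalities for MTP₂ laws. Koehler et al. (2023) prove related inequalities under mixing assumptions. Lemma S1 is a known Gaussian form of the theorem of Friedgut (1998), and its proof follows Austin (2016) and Bouyrie (2017). The entropy comparison in Lemma S2 is related to the coupling proof of the four functions theorem by Gozlan et al. (2021). Step 2 of Lemma S3 adapts the argument of Razborov (1992) on submodular complexity measures, in the language of comparators (Robere and Zuiddam, 2021).

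## 3 Consequences for the error measures

### 3.1 Additive loss and $FDR$

Fix $\alpha,\eta\in(0,1)$. Rank the hypotheses by decreasing $v_i^{G_i}$, and take the longest initial segment on which the mean of $1-v_i^{G_i}$ is at most $\alpha+\eta$. Let $\hat d$ reject this segment if it has at least $\eta m$ members, and reject nothing otherwise.

**Theorem 3.** *Assume (A1) and (A2), and take the groups of Theorem 1.*

*(a) For every $\beta$, the rule $d_i=1\{v_i^{G_i}>\beta\}$ is within $\varepsilon m$ of the Bayes risk for the loss (1.2).*

*(b) If $\varepsilon=\eta^3$, then $E\,FDR_X(\hat d)\le\alpha+2\eta$. Moreover, $TP(\hat d)\ge TP(d)-3\eta m$ for every rule $d$ with $FDR_X(d)\le\alpha$ almost surely.*

### 3.2 The non-marginal criterion

Let $\tilde\Psi_\beta$ be the criterion (1.1) with $w_i(d)$ conditioned only on the statistics in $\bar G_i=\bigcup_{j\in N_i}G_j$.

**Theorem 4.** *In the setting of Theorem 1, suppose that each $N_i$ has at most $s$ members and each index lies in at most $s$ of the $N_i$. Then*
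$$E\sup_{d,\beta}|\Psi_\beta(d)-\tilde\Psi_\beta(d)|\le 2^ss\,\varepsilon m .$$
*In particular, a maximizer of $\tilde\Psi_\beta$ falls short of $\max_d\Psi_\beta(d)$ by at most $2^{s+1}s\varepsilon m$ in expectation.*

### 3.3 Misspecification of the prior

For the group-based rules, only marginals of bounded dimension need to be specified correctly.

**Corollary 5.** *In the setting of Theorem 1, let $\tilde\pi$ be any working prior, MTP₂ or not. Let $\tilde v_i$ be its posterior probability of $r_i=1$ given $X_{G_i}$. Then*
$$\operatorname{Av}_iE|v_i-\tilde v_i|\le\varepsilon+2\operatorname{Av}_i d_{TV}(\pi_{G_i},\tilde\pi_{G_i}),$$
*where $\pi_G$ is the marginal law of $r_G$ and the expectation is under $\pi$.*

## 4 Illustrations and necessity of the assumptions

By the closure properties of total positivity (Karlin and Rinott, 1980), the following priors satisfy (A1).

- Ising priors $\pi(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i)$, with arbitrary $J_{ij}\ge0$ and fields $h_i$ of either sign. Nonnegative interactions of higher order may be added.
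- Two-state Markov chains with nonnegative correlation between neighbours.
- Mixtures of i.i.d. Bernoulli laws, such as the beta-binomial prior.
- Priors under which the $r_i$ are independent given a Gaussian field $\theta$, with $P(r_i=1\mid\theta)$ a nondecreasing function of $\theta_i$. The precision matrix must have nonpositive off-diagonal entries, as in the usual conditional autoregressive models.

Positive correlation alone is not enough. The priors in the next result are positively associated, by the theorem of Pitt (1982).

**Proposition 6.** *Let $X_i$ be $r_i$ flipped with probability $1/4$. There are centred Gaussian vectors $\theta\in\mathbb R^m$ with nonnegative correlations such that the following holds for $r_i=1\{\theta_i>0\}$. For all groups $G_i\ni i$ with $\max_i|G_i|=o(\sqrt m/\log m)$,*
$$\operatorname{Av}_iE(v_i-v_i^{G_i})^2\to3/16\qquad\text{as } m\to\infty .$$

**Remark 7.** The average over $i$ in Theorem 1 cannot be replaced by a maximum. Take $\pi(x)\propto\exp\{x_1\sum_{j\ge2}(2x_j-1)/\sqrt m\}$ and the noise of Proposition 6. Given $r_1$, the other statistics are i.i.d., and $r_1$ shifts their mean by an amount of order $m^{-1/2}$. Together they are informative about $r_1$, but any $o(m)$ of them are asymptotically not. Assumption (A2) cannot be dropped either. If all $r_i$ are equal and the flip probability is $(1-\tau)/2$, groups of order $\tau^{-2}$ are needed.

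## 5 Summary and conclusion

Under any totally positive prior, groups of bounded size capture almost all that dependence can contribute to multiple testing. This supports the use of small groups even when correlations are strong and of long range.

The result has limits. The errors are additive on the scale $m$, so sparse signals require a correspondingly small $\varepsilon$. The statistics are independent given the hypotheses. The bound $K(\varepsilon,\tau)$ is far too large to guide practice, and we do not know whether a polynomial bound holds. Finally, we prove that good groups exist, and we do not claim that thresholding correlations finds them.

# Supplementary Material

## S-1 Preliminaries and notations

**Reduction to finite sample spaces.** Let $\Lambda_j=dP_{j1}/d(P_{j0}+P_{j1})$, and replace $X_j$ by $\lceil2^N\Lambda_j(X_j)\rceil$ with $N\ge1$. This statistic has a monotone likelihood ratio. It determines $T_j=1\{\Lambda_j>1/2\}$, so (A2) is preserved.

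As $N\to\infty$, all posterior probabilities converge in $L^2$ by the martingale convergence theorem. There are finitely many systems of groups. It therefore suffices to treat finite ordered sample spaces with monotone likelihood ratios. In that case $(r,X)$ has an MTP₂ mass function.

We have $E(T_j\mid r)=a_j+\tau_jr_j$ with $\tau_j\ge\tau$. Put $R_j=(T_j-a_j)/\tau_j$, so that $E(R_j\mid r)=r_j$ and $|R_j|\le1/\tau$.

**Facts on total positivity.** The following hold for MTP₂ laws on a finite product of chains (Fortuin et al., 1971; Ahlswede and Daykin, 1978; Karlin and Rinott, 1980).

- **(F1)** The support is closed under $\vee$ and $\wedge$. Marginal laws, and conditional laws given some coordinates, are MTP₂.
- **(F2)** Two functions that are nondecreasing on the support have nonnegative covariance.
- **(F3)** The conditional expectation of a nondecreasing function given some coordinates is nondecreasing in those coordinates.

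We write $H$ for entropy and $h$ for the binary entropy function, both in nats. We use $2x(1-x)\le h(x)\le2\sqrt x$.

**The encoding.** Let $\sigma$ be a uniform random permutation, independent of $(r,X)$. For $1\le k\le m$ put
$$W=(r_{\sigma(1)},\dots,r_{\sigma(k)},X_{\sigma(k+1)},\dots,X_{\sigma(m)},X_{\sigma(1)},\dots,X_{\sigma(k)}).$$
The pilot is $y=W_{\le k}$. Given $\sigma$, the vector $W$ is MTP₂. Let $F_\ell(\cdot\mid W_{<\ell})$ be the conditional distribution function of $W_\ell$. With independent standard normal $Z_\ell$, and $\Phi$ their distribution function, generate
$$W_\ell=\min\{x:F_\ell(x\mid W_{<\ell})\ge\Phi(Z_\ell)\}.\tag{S-1}$$
By (F3), the continuation of an initial segment is nondecreasing in that segment and in the later $Z_\ell$.

Write $Z=(Z_\ell)_{\ell>k}$. Suppressing $\sigma$ from the notation, define
$$f_i(y,Z)=P(r_i=1\mid\sigma,W),\qquad g_i^\ell=P(r_i=1\mid\sigma,r_{\sigma(1)},\dots,r_{\sigma(\ell)}),$$
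$$g_i(y)=g_i^k=E_Zf_i(y,Z),\qquad \Pi(k,t)=\operatorname{Av}_iE(g_i^t-g_i^k)^2 .$$
The function $f_i$ is nondecreasing in $W$, and hence in $Z$. Independent copies of $y$ are always taken conditionally on $\sigma$.

For $\ell\le m$, estimate $\sum_ir_i$ by $m$ times the mean of the first $\ell$ values $r_j$ or $R_j$ supplied by $W$. The mean square error is at most $m^2(1+\tau^{-2})/(4\ell)$. Using this bound at $m$ when $\ell>m$, we obtain
$$E\operatorname{Var}\Big(\sum_ir_i\Bigm|\sigma,W_{\le\ell}\Big)\le\frac{m^2}{\tau^2\ell},\qquad1\le\ell\le m+k.\tag{S-2}$$

The *noiseless case* is $X=r$, with $\tau=1$. There (S-1) generates $r$ in the order $\sigma$, in the same way for every $k$. In that case $f_i$ takes values in $\{0,1\}$, and we denote it by $\rho_i(y,Z)$.

## S-2 Four lemmas

**Lemma S1.** *Let $f$ be a nondecreasing $[0,1]$-valued function of finitely many independent standard normals. Put $\iota_\ell=E(fZ_\ell)\ge0$ and $I=\sum_\ell\iota_\ell$. Let $0<\eta\le1$, $\lambda=\exp(-C\eta^{-7})$ and $J=\{\ell:\iota_\ell\ge\lambda\}$. If $I\le1/\eta$, then $|J|\le1/(\eta\lambda)$ and $\|f-E(f\mid Z_J)\|_2\le\eta$.*

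**Proof.** The bound on $|J|$ is immediate. Let $O_s$ be the Ornstein–Uhlenbeck semigroup. Mehler's formula gives $0\le\partial_\ell O_sf\le(2s)^{-1/2}$ and $E\,\partial_\ell O_sf\le\iota_\ell$. Hence
$$\|f-O_{2s}f\|_2^2\le\|f\|_2^2-\|O_{2s}f\|_2^2=2\int_0^{2s}\sum_\ell\|\partial_\ell O_uf\|_2^2\,du\le4I\sqrt s .$$
Let $s\le1/2$. The Poincaré inequality in the coordinates outside $J$, and the hypercontractive inequality $\|O_su\|_2\le\|u\|_{1+e^{-2s}}$, give
$$\|O_{2s}f-E(O_{2s}f\mid Z_J)\|_2^2\le\sum_{\ell\notin J}\|\partial_\ell O_sf\|_{1+e^{-2s}}^2\le(2s)^{-1/2}I\lambda^{\tanh s}.$$
For $s=\eta^6/256$ and $C$ large, both bounds are at most $\eta^2/4$. Finally, $E(f\mid Z_J)$ is the best approximation to $f$ by a function of $Z_J$. ∎

For independent copies $y,y'$ of the pilot, put
$$\Delta_i(y,y')=E_Z|f_i(y,Z)-f_i(y',Z)|-|g_i(y)-g_i(y')|\ \ge0 .$$

**Lemma S2.** *If $2k\le t\le m$, then*
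$$\operatorname{Av}_iE\Delta_i\le2\tau^{-1}\sqrt{k/t}+2\sqrt{\Pi(k,t)}+t/m .$$

**Proof.** Generate $W$ and $W'$ from $(y,Z)$ and $(y',Z)$. Let $p$ be their common mass function given $\sigma$. Let $Q_\ell$ and $Q'_\ell$ be the laws with distribution functions $F_\ell(\cdot\mid W_{<\ell})$ and $F_\ell(\cdot\mid W'_{<\ell})$. Total positivity gives
$$E\{-\log p(W\vee W')-\log p(W\wedge W')\}\le2H(W\mid\sigma)\le2k+\sum_{\ell>k}E\{H(Q_\ell)+H(Q_\ell')\}.\tag{S-3}$$

Given the past, $W_\ell\vee W_\ell'$ and $W_\ell\wedge W'_\ell$ have laws $Q^\vee_\ell$ and $Q^\wedge_\ell$. Their distribution functions are the minimum and the maximum of the two above. At each point, the masses of $Q^\vee_\ell$ and $Q^\wedge_\ell$ lie between those of $Q_\ell$ and $Q'_\ell$, and have the same sum. By concavity,
$$H(Q^\vee_\ell)+H(Q^\wedge_\ell)\ge H(Q_\ell)+H(Q'_\ell).$$

Let $\tilde Q^\vee_\ell$ and $\tilde Q^\wedge_\ell$ be the conditional laws, under $p$, of coordinate $\ell$ given the segments $(W\vee W')_{<\ell}$ and $(W\wedge W')_{<\ell}$. Expand the left side of (S-3) by the chain rule. Drop the terms with $\ell\le k$, which are nonnegative. Each remaining term is an entropy plus a Kullback–Leibler divergence. Therefore
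$$\sum_{\ell>k}E\{KL(Q^\vee_\ell\|\tilde Q^\vee_\ell)+KL(Q^\wedge_\ell\|\tilde Q^\wedge_\ell)\}\le2k.\tag{S-4}$$

For $k\le\ell<t$ write $w=W_{\le\ell}$, $w'=W'_{\le\ell}$ and $\mu_i(w)=P(r_i=1\mid\sigma,W_{\le\ell}=w)$. Put
$$e_i=\mu_i(w\vee w')-\mu_i(w\wedge w')-|\mu_i(w)-\mu_i(w')|\in[0,1].$$
Let $i=\sigma(\ell+1)$. The event $T_i=1$ has probability $a_i+\tau_i\{\mu_i(w)\vee\mu_i(w')\}$ under $Q^\vee_{\ell+1}$, and $a_i+\tau_i\mu_i(w\vee w')$ under $\tilde Q^\vee_{\ell+1}$. The same holds with $\wedge$. By Pinsker's inequality, term $\ell+1$ of (S-4) is at least $\tau^2Ee_{\sigma(\ell+1)}^2$.

So some $\ell\in[k,t)$ has $Ee^2_{\sigma(\ell+1)}\le4k/(\tau^2t)$. Given $\sigma(1),\dots,\sigma(\ell),w,w'$, the index $\sigma(\ell+1)$ is uniform on the unused indices. For this $\ell$,
$$\operatorname{Av}_iEe_i\le2\tau^{-1}\sqrt{k/t}+t/m .$$

Continue $w\vee w'$ and $w\wedge w'$ by (S-1), with the same later innovations. Both $W$ and $W'$ lie between the two continuations. Consequently,
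$$E|f_i(y,Z)-f_i(y',Z)|\le E\{\mu_i(w\vee w')-\mu_i(w\wedge w')\}=E|\mu_i(w)-\mu_i(w')|+Ee_i .$$
Finally, $\mu_i(w)=E(g_i^t\mid\sigma,W_{\le\ell})$, so $\operatorname{Av}_iE|\mu_i(w)-g_i(y)|\le\sqrt{\Pi(k,t)}$. The triangle inequality completes the proof. ∎

The next lemma concerns the noiseless case. Fix $\omega=(\sigma,Z)$. Then $\rho_1,\dots,\rho_m$ are Boolean functions of $y$, and we show that they form few clusters. Define
$$D_k=E\min_{\mathcal D}\Big\{|\mathcal D|+\sum_i\min_{\varphi\in\mathcal D}P\big(\rho_i(y,Z)\ne\varphi(y)\mid\omega\big)\Big\},$$
where the dictionary $\mathcal D$ ranges over nonempty sets of Boolean functions of $y$. For $k=0$ the pilot is empty and $D_0\le2$.

**Lemma S3.** *For $1\le k\le m$, we have $D_k\le Cm(k/m)^{1/124}$.*

**Proof.** Put $\delta=k/m$, $\zeta=\delta^{1/124}$ and $k'=\lfloor k/2\rfloor$. It suffices to prove
$$D_k\le D_{k'}+C\zeta m,\tag{S-5}$$
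because iteration gives a geometric series. Number the coordinates in the order $\sigma$, and let $q_\ell(x_{<\ell})=\pi(r_\ell=1\mid r_{<\ell}=x_{<\ell})$.

*Step 1: a submodular cost.* Fix $\sigma$. Let $\xi$ be a function of $Z$ with values in the support of $\pi$. Call $\xi$ *adapted* if $\xi_{\le k}$ is constant and, for $\ell>k$,
$$\xi_\ell=1\{\Phi(Z_\ell)>1-p_\ell\},$$
where $p_\ell\in[0,1]$ depends only on $Z_{k+1},\dots,Z_{\ell-1}$. With $kl$ the Bernoulli divergence, define
$$c(\xi)=E_Z\{-\log\pi(\xi)\}-\sum_{\ell>k}E_Zh(p_\ell)=-\log\pi(\xi_{\le k})+\sum_{\ell>k}E_Z\,kl\big(p_\ell\|q_\ell(\xi_{<\ell})\big).$$
If $\xi$ and $\xi'$ are adapted, so are $\xi\vee\xi'$ and $\xi\wedge\xi'$, with thresholds $p_\ell\vee p'_\ell$ and $p_\ell\wedge p'_\ell$. By (A1),
$$c(\xi\vee\xi')+c(\xi\wedge\xi')\le c(\xi)+c(\xi').\tag{S-6}$$
The vector $\rho(y,\cdot)$ is adapted. Its cost is $-\log\pi(y)$, which has mean at most $k$.

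*Step 2: hybrids of small cost.* Take independent pilots $y^1,\dots,y^n$, and a further independent pilot $\tilde y^B$ for each $B\subseteq\{1,\dots,n\}$. Put $\xi^a=\rho(y^a,\cdot)$ and $\tilde\xi^B=\rho(\tilde y^B,\cdot)$. For $0\le s\le n$ define the adapted vector
$$\xi^{n,s}=\bigvee_{|B|=s+1}\ \bigwedge_{a\in B}\xi^a\ \vee\ \bigvee_{|B|=s}\Big(\tilde\xi^B\wedge\bigwedge_{a\in B}\xi^a\Big),$$
omitting empty joins and meets. Let $B_i=\{a:\xi_i^a=1\}$. Then $\xi_i^{n,s}$ equals $1$ if $|B_i|>s$, equals $0$ if $|B_i|<s$, and equals $\tilde\xi_i^{B_i}$ if $|B_i|=s$. In particular, $\xi^{n,s}$ decreases with $s$. We claim that
$$\sum_{s=0}^nE\,c(\xi^{n,s})\le(n+1)k.\tag{S-7}$$

This holds for $n=0$. For $n\ge1$, use the conventions $\xi^{n-1,-1}=\mathbf 1$ and $\xi^{n-1,n}=\mathbf 0$, and put
$$\chi^s=\xi^{n-1,s}\vee(\xi^n\wedge\xi^{n-1,s-1}).$$
For $s<n$, the two vectors being joined have meet $\xi^n\wedge\xi^{n-1,s}$. Summing (S-6) over $s<n$ and telescoping gives
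$$\sum_{s=0}^nc(\chi^s)\le c(\xi^n)+\sum_{s=0}^{n-1}c(\xi^{n-1,s}).$$
Coordinate by coordinate, $\chi^s$ is $\xi^{n,s}$ with $\tilde y^B$ replaced by $\tilde y^{B\setminus\{n\}}$. The map $B\mapsto B\setminus\{n\}$ is injective on sets of size $s$. So $\chi^s$ and $\xi^{n,s}$ have the same law as random functions of $Z$. This proves (S-7).

*Step 3: an entropy bound.* Let $\mathcal Y=(\omega,y^1,\dots,y^n)$. Given $\mathcal Y$, the vector $\xi=\xi^{n,s}$ can be rebuilt from $\xi_{\le k}$ and the indicators of the events
$$\xi_\ell\ne1\{\Phi(Z_\ell)>1-q_\ell(\xi_{<\ell})\},\qquad\ell>k .$$
The $\ell$-th event has probability $E|p_\ell-q_\ell|\le\{E\,kl(p_\ell\|q_\ell)\}^{1/2}$. Using $h(x)\le2\sqrt x$ and concavity,
$$H(\xi^{n,s}\mid\mathcal Y)\le k+2m\{Ec(\xi^{n,s})/m\}^{1/4}.$$
The cells $A_B=\{i:B_i=B\}$ are determined by $\mathcal Y$. On the cells with $|B|=s$, the vector $\xi^{n,s}$ is generated from independent pilots. Summing over $s$ and using (S-7), we obtain, for a fresh pilot $y$,
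$$\sum_BH\big(\rho_{A_B}(y,Z)\mid\mathcal Y\big)\le3(n+1)m\delta^{1/4}.\tag{S-8}$$

*Step 4: separated functions are insensitive.* Generate $y$ from $Z_1,\dots,Z_k$, and call $(Z_\ell)_{k'<\ell\le k}$ the *window*. Let $\nu_i$ be the probability, given $\omega$, that $\rho_i$ changes when the window is resampled. Let $V=V(\omega)$ be a maximal set of indices such that $P(\rho_i\ne\rho_j\mid\omega)>\zeta$ for distinct $i,j\in V$. We show that
$$E\sum_{i\in V}\nu_i\le C\zeta^2m.\tag{S-9}$$

Given $\omega$ and $Z_{\le k'}$, each $\rho_i$ is a nondecreasing function of the window. Let $\iota_{i\ell}$ and $I_i$ be its quantities from Lemma S1. Bessel's inequality and (S-2) give
$$E\sum_\ell\Big(\sum_i\iota_{i\ell}\Big)^2\le E\operatorname{Var}\Big(\sum_i\rho_i\Bigm|\omega,Z_{\le k'}\Big)\le3m^2/k .$$
(For $k=1$ the last bound is trivial.) By Cauchy–Schwarz, $\operatorname{Av}_iEI_i\le2$.

Apply Lemma S1 with $\eta=\zeta^4$. If $I_i\le1/\eta$, let $J_i$ be the resulting set, and let $\hat\rho_i$ be the approximation rounded to $\{0,1\}$. Otherwise put $J_i=\emptyset$ and $\hat\rho_i=0$. Then $\operatorname{Av}_iP(\hat\rho_i\ne\rho_i)\le4\eta$. By the last display, the expected number of pairs $(i,j)$ with $J_i\cap J_j\ne\emptyset$ is at most $3m/(\delta\lambda^2)$.

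The sets $V$ and $J_i$ do not involve $y^1,\dots,y^n$. Two members of $V$ fall in the same cell with probability at most $(1-\zeta)^n$. Take
$$n=\big\lceil\zeta^{-1}\log\{1/(\eta\delta\lambda^2)\}\big\rceil\le C\zeta^{-29}.$$
Call $i\in V$ *good* if $J_i$ is disjoint from $J_j$ for every other $j\in V$ in its cell. The expected number of members of $V$ that are not good is at most $3\eta m$.

Now condition on $\mathcal Y$ and $Z_{\le k'}$. The variables $\hat\rho_i$ of the good indices in a cell are independent. So the entropy of $\rho_{A_B}$ is at least the sum, over these indices, of the mutual informations between $\hat\rho_i$ and $\rho_i$. By Fano's inequality, each of these is at least $H(\rho_i)-h\{P(\hat\rho_i\ne\rho_i)\}$. Also, $H(\rho_i)$ is at least the probability that resampling the window changes $\rho_i$. Conditioning on $Z_{\le k'}$ only reduces the left side of (S-8). Hence
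$$E\sum_{i\in V}\nu_i\le3(n+1)m\delta^{1/4}+3\eta m+4\sqrt\eta\,m .$$
Since $\delta^{1/4}=\zeta^{31}$, this is (S-9).

*Step 5: the dictionary.* Draw an independent copy of the window. Together with $\omega$, it determines functions $\tilde\rho_i$ of the first $k'$ pilot coordinates. Take an optimal dictionary for them, whose expected cost is $D_{k'}$. Add the functions $\rho_j$ with $j\in V$ and $\nu_j>\zeta$. By (S-9), their expected number is at most $C\zeta m$.

Every $\rho_i$ is within $\zeta$ of some $\rho_j$ with $j\in V$. Either $\rho_j$ has been added, or $\nu_i\le\nu_j+2\zeta\le3\zeta$. In the second case we use the dictionary element of $\tilde\rho_i$, noting that $P(\rho_i\ne\tilde\rho_i\mid\omega)=\nu_i$. This proves (S-5). ∎

We return to general noise. For an integer $b\ge2$, let
$$L_i=\min_{|G|\le b^2}\ \min_\psi\ E\big(|g_i^k-\psi(X_G)|\bigm|\sigma\big).$$

**Lemma S4.** *If $t=b^{248}k$, $bt\le m$ and $\Pi(k,t)\le1/b$, then $\operatorname{Av}_iEL_i\le C\tau^{-1/4}b^{-1/8}$.*

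**Proof.** First suppose that $m=bt$, with no condition on $\Pi$. Put $\kappa=\tau^{-1}b^{-1/2}+\sqrt{\Pi(k,t)}$. We show that
$$\operatorname{Av}_iEL_i\le C\kappa^{1/4},\tag{S-10}$$
and we may assume $\kappa\le1$.

Let $y$ be the pilot of the actual data $(r,X)$. Draw $Z$ independently of these data, and take an optimal dictionary of Lemma S3 for $\omega=(\sigma,Z)$. It divides the indices into $N$ clusters $A$ with centres $\varphi_A$. Write $A(j)$ for the cluster of $j$. Then
$$EN\le Cm/b^2,\qquad\operatorname{Av}_jP\big(\rho_j(y,Z)\ne\varphi_{A(j)}(y)\big)\le C/b^2.\tag{S-11}$$

*A statistic for each cluster.* Draw $b$ indices independently and uniformly from $A$, and let $S_A$ be the mean of their $R_j$. A bar will denote the mean over $A$. We split $S_A-\bar g_A(y)$ into four terms. We bound their mean absolute values, averaged over clusters with weights $|A|/m$.

- The term $S_A-\bar R_A$ contributes at most $\tau^{-1}b^{-1/2}$.
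- The term $\bar R_A-\bar r_A$ contributes at most $(\tau m)^{-1}E\sum_A|A|^{1/2}\le\tau^{-1}(EN/m)^{1/2}$.
- The term $\bar g^t_A-\bar g_A(y)$ contributes at most $\sqrt{\Pi(k,t)}$.
- For $\bar r_A-\bar g_A^t$, put $c_{ij}=E\{(r_i-g_i^t)(r_j-g_j^t)\mid\sigma\}$. These numbers are nonnegative by (F2), and $E\sum_{i,j}c_{ij}\le m^2/t$ by (S-2). The contribution is at most
$$m^{-1}E\sum_A\Big(\sum_{i,j\in A}c_{ij}\Big)^{1/2}\le(EN/t)^{1/2}\le Cb^{-1/2}.$$

Thus
$$\operatorname{Av}_jE|S_{A(j)}-\bar g_{A(j)}(y)|\le C\kappa.\tag{S-12}$$

*The statistic predicts the centre.* Let primes denote an independent copy of the data. Given $\omega$ and the drawn indices, put
$$\beta_A=P\big(\varphi_A(y)=1,\ \varphi_A(y')=0,\ S_A\le S'_A\big).$$
Let $u_j=g_j(y)-g_j(y')$ and $\gamma=\sqrt\kappa$. For $u\in[-1,1]$ we have $\gamma\le u+\gamma1\{u\le\gamma\}+1\{u<0\}$. Averaging over $j\in A$ gives
$$1\{S_A\le S'_A\}\le\frac{|S_A-\bar g_A(y)|+|S'_A-\bar g_A(y')|}{\gamma}+\frac1{|A|}\sum_{j\in A}\Big(1\{u_j\le\gamma\}+\frac{1\{u_j<0\}}{\gamma}\Big).$$
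Multiply by the indicator of $\{\varphi_A(y)=1,\varphi_A(y')=0\}$. In the $j$-th summand replace $\varphi_A$ by $\rho_j$. By (S-11), this costs at most $C/(b^2\gamma)$ on average. With $\Delta_j$ taken in the noiseless case,
$$P\big(\rho_j(y,Z)=1,\ \rho_j(y',Z)=0\mid\sigma,y,y'\big)=u_j^++\Delta_j/2 .$$
Lemma S2 gives $\operatorname{Av}_jE\Delta_j\le C\kappa$. Together with (S-12), this yields
$$\operatorname{Av}_jE\beta_{A(j)}\le\gamma+C\kappa/\gamma\le C\sqrt\kappa .$$

For every $x$ we have $P(\varphi_A=1,S_A\le x)\,P(\varphi_A=0,S_A\ge x)\le\beta_A$. Let $x_A$ be the least $x$ for which the first factor exceeds $\sqrt{\beta_A}$, with $x_A=\infty$ if there is none. Then $1\{S_A\ge x_A\}$ differs from $\varphi_A(y)$ with probability at most $2\sqrt{\beta_A}$. So $b$ statistics predict $\rho_j(y,Z)$ with average error at most $C\kappa^{1/4}$.

Repeat the construction for $b$ independent copies of $Z$ and of the drawn indices, and average the $b$ predictions. Since $g_j(y)=E_Z\rho_j(y,Z)$, the result estimates $g_j(y)$ with average error at most $C\kappa^{1/4}+b^{-1/2}$. It uses at most $b^2$ statistics. The auxiliary variables are independent of the data, so they can be fixed. This proves (S-10).

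*General $m\ge bt$.* Condition on the set $M=\{\sigma(1),\dots,\sigma(bt)\}$. The model $(r_M,X_M)$ satisfies (A1) and (A2), and its order is uniform. For $i\in M$, the variables $g_i^k$ and $g_i^t$ are unchanged. Each $\sigma(\ell)$ with $\ell>t$ is uniform on the indices outside the first $t$. So the value of $\Pi$ in this submodel has mean at most $1/b+2\Pi(k,t)\le3/b$.

By (S-10) and Jensen's inequality, the mean of $EL_{\sigma(\ell)}$ over $\ell\le bt$ is at most $C\tau^{-1/4}b^{-1/8}$. Now $L_i$ depends on $\sigma$ only through $\sigma(1),\dots,\sigma(k)$. Each $\sigma(\ell)$ with $\ell>k$ is uniform on the other indices, and $k/m\le1/b$. The lemma follows. ∎

## S-3 Proofs of results in Section 2

**Proof of Theorem 1.** Let $b\ge2$ be an integer, to be chosen at the end. If $m<b^{248b+1}$, take $G_i=\{1,\dots,m\}$.

*Step 1: the pilot size.* Otherwise put $k_j=b^{248j}\lfloor m/b^{248b+1}\rfloor$ for $0\le j\le b$. Since $g_i^\ell$ is a martingale in $\ell$, we have $\sum_{j<b}\Pi(k_j,k_{j+1})\le1$. Choose $k=k_j$ and $t=k_{j+1}$ with $\Pi(k,t)\le1/b$. Then $bt\le m$ and $\log(m/k)\le Cb^2$. Lemmas S2 and S4 give
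$$\operatorname{Av}_iE\Delta_i\le C\tau^{-1}b^{-1/2},\qquad\operatorname{Av}_iE|g_i(y)-\hat g_i|\le C\tau^{-1}b^{-1/8}.\tag{S-13}$$
Here, given $\sigma$, each $\hat g_i$ is a function of at most $b^2$ statistics.

*Step 2: juntas in the innovations.* For $k\le\ell<m+k$, the innovations after position $\ell$ are independent of $(\sigma,W_{\le\ell})$. Cauchy–Schwarz and (S-2) give
$$\sum_i\sum_{\ell<j\le2\ell}E(f_iZ_j)\le\sqrt\ell\,\Big\{E\operatorname{Var}\Big(\sum_if_i\Bigm|\sigma,W_{\le\ell}\Big)\Big\}^{1/2}\le m/\tau .$$
Sum over $\ell=k,2k,4k,\dots$. The quantity $I_i(y)$ of Lemma S1 for $f_i(y,\cdot)$ then satisfies $\operatorname{Av}_iEI_i\le Cb^2/\tau$.

Apply Lemma S1 with $\eta=\tau/b^3$, and use the zero function when $I_i(y)>1/\eta$. We obtain nondecreasing $[0,1]$-valued functions $\hat f_i(y,\cdot)$, each of at most $\exp(C\eta^{-7})$ innovations, such that
$$\operatorname{Av}_iE|f_i(y,Z)-\hat f_i(y,Z)|\le C/b.\tag{S-14}$$

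*Step 3: removing the pilot.* Let $n=\lceil b^{1/4}\rceil$ and $\gamma=b^{-1/16}$. Draw independent reference pilots $y^1,\dots,y^n$. For each $i$, retain a maximal subfamily whose values $g_i(y^a)$ are more than $\gamma$ apart. Let $a(i)$ be the retained index whose value is nearest to $\hat g_i$. Then
$$|g_i(y)-g_i(y^{a(i)})|\le\gamma+\min_{a\le n}|g_i(y)-g_i(y^a)|+2|g_i(y)-\hat g_i| .$$
The nearest-neighbour distances of $n+1$ points in $[0,1]$ sum to at most $2$. By exchangeability, the minimum above has mean at most $2/n$. By (S-13) and Markov's inequality, the left side exceeds $2\gamma$ with average probability at most $C\tau^{-1}b^{-1/16}$.

Put $\Gamma_i=\hat f_i(y^{a(i)},Z)$. Outside the exceptional event, $|f_i-\Gamma_i|$ is at most the sum of $|f_i(y,Z)-\hat f_i(y^a,Z)|$ over the retained $a$ with $|g_i(y)-g_i(y^a)|\le2\gamma$. There are at most four such $a$, and they do not depend on $Z$. The mean of each term over $Z$ is at most
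$$2\gamma+\Delta_i(y,y^a)+E_Z|f_i(y^a,Z)-\hat f_i(y^a,Z)| .$$
By (S-13) and (S-14),
$$\operatorname{Av}_iE|f_i-\Gamma_i|\le C\tau^{-1}b^{-1/16}+8\gamma+Cn\tau^{-1}b^{-1/2}\le C\tau^{-1}b^{-1/16}.\tag{S-15}$$

Fix $\sigma,y^1,\dots,y^n$ so that (S-15) holds conditionally. Let $J_i$ be the set of positions used by $\hat f_i(y^1,\cdot),\dots,\hat f_i(y^n,\cdot)$. These positions exceed $k$, so each of them holds a statistic $X_j$. Let $G_i$ consist of these $j$, the indices used by $\hat g_i$, and $i$ itself. Then
$$|G_i|\le1+b^2+n\exp\{C(b^3/\tau)^7\}.$$

*Step 4: from innovations to statistics.* Let $U=(U_\ell)$ be independent uniform variables on $[0,1]$, independent of $W$. The joint law of $(W,Z)$ is unchanged if we define $Z$ by
$$\Phi(Z_\ell)=(1-U_\ell)F_\ell(W_\ell-1\mid W_{<\ell})+U_\ell F_\ell(W_\ell\mid W_{<\ell}).$$
Condition on $X_{G_i}$ and $U$. This fixes $a(i)$, and it fixes $W_\ell$ for every $\ell\in J_i$. By (F3), each $Z_\ell$ with $\ell\in J_i$ is a nonincreasing function of the remaining coordinates of $W$. Hence $\Gamma_i$ is nonincreasing in those coordinates, whereas $f_i$ is nondecreasing. By (F1) and (F2),
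$$\operatorname{Cov}(f_i,\Gamma_i\mid X_{G_i},U)\le0 .$$
It follows that
$$E\operatorname{Var}(f_i\mid X_{G_i})\le E\operatorname{Var}(f_i-\Gamma_i\mid X_{G_i},U)\le E|f_i-\Gamma_i| .$$
Since $v_i=E(f_i\mid X)$ and $v_i^{G_i}=E(f_i\mid X_{G_i})$, the left side is at least $E(v_i-v_i^{G_i})^2$.

Take $b=\lceil(C/(\tau\varepsilon^2))^{16}\rceil$. Then (S-15) gives the required error. Both bounds on $|G_i|$, including the one for small $m$, have the stated form. ∎

**Proof of Corollary 2.** Put $\eta=\varepsilon^2/5$. Let $X$ erase each $r_j$ independently with probability $\eta$, so that (A2) holds with $\tau=1/2$. Apply Theorem 1 with accuracy $\eta$, and remove $i$ from the $i$-th group to obtain $G_i$. Write $\mathcal E_i(Y)=E\operatorname{Var}(r_i\mid Y)$. Restricting to the event that $X_i$ is erased gives
$$\operatorname{Av}_i\{\mathcal E_i(r_{G_i})-\mathcal E_i(X_{-i})\}\le\operatorname{Av}_i\{\mathcal E_i(X_{G_i})-\mathcal E_i(X_{-i})\}\le\eta^2/\eta=\eta .$$

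The function $\psi=E(r_i\mid r_{-i})$ takes values in $[0,1]$, so $\sum_{j\ne i}r_j-\psi$ is nondecreasing. By (F2), applied given $X_{-i}$,
$$\mathcal E_i(X_{-i})-\mathcal E_i(r_{-i})=E\operatorname{Cov}(r_i,\psi\mid X_{-i})\le\eta\sum_{j\ne i}E\operatorname{Cov}(r_i,r_j\mid X_{-i,-j}).$$
The factor $\eta$ arises because the $j$-th covariance vanishes unless $X_j$ is erased.

Expected conditional covariances increase when observations are discarded, by the law of total covariance, (F2) and (F3). Let $X^*$ have erasure probability $1/2$. The right side above is then at most $4\eta\sum_{j\ne i}E\operatorname{Cov}(r_i,r_j\mid X^*)$. Its sum over $i$ is at most
$$4\eta\,E\operatorname{Var}\Big(\sum_jr_j\Bigm|X^*\Big)\le4\eta m,$$
as is seen by estimating $\sum_jr_j$ by twice the sum of the unerased values. Hence $\operatorname{Av}_i\{\mathcal E_i(r_{G_i})-\mathcal E_i(r_{-i})\}\le5\eta=\varepsilon^2$, which is the claim. ∎

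## S-4 Proofs of results in Sections 3 and 4

**Proof of Theorem 3.** Put $D=\sum_i|v_i-v_i^{G_i}|$, so that $ED\le\varepsilon m$.

(a) The excess posterior loss is the sum of $|v_i-\beta|$ over the indices where the two rules differ. For those indices $\beta$ lies between $v_i$ and $v_i^{G_i}$. So the sum is at most $D$.

(b) We have $FDR_X(\hat d)\le\alpha+\eta+D/(\eta m)$, which gives the first claim.

Suppose that $D\le\eta^2m$ and $\sum_id_i\ge\eta m$. The mean of $1-v_i^{G_i}$ over the rejections of $d$ is then at most $\alpha+\eta$. So $\hat d$ rejects at least as many hypotheses, and $\sum_i(\hat d_i-d_i)v_i^{G_i}\ge0$. Thus $\sum_i(\hat d_i-d_i)v_i\ge-\eta^2m$.

If $\sum_id_i<\eta m$, the last sum is at least $-\eta m$. Finally, $P(D>\eta^2m)\le\eta$. Taking expectations gives the second claim. ∎

**Proof of Theorem 4.** Let $\varphi$ be a nondecreasing indicator function of $r_{N_i}$. Then $\sum_{j\in N_i}r_j-\varphi$ is also nondecreasing. In the finite case, (F2) and (F3) show that the posterior means of these two functions have nonnegative covariance given $X_{\bar G_i}$. Therefore
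$$\|E(\varphi\mid X)-E(\varphi\mid X_{\bar G_i})\|_2\le\Big\|\sum_{j\in N_i}(v_j-v_j^{\bar G_i})\Big\|_2\le\sum_{j\in N_i}\|v_j-v_j^{G_j}\|_2 .$$
The limit in Section S-1 extends this inequality to general sample spaces.

For each $i$, at most $2^{s-1}$ events occur in $w_i(d)$. The indicator of each is a difference of two nondecreasing indicators. Now sum over the events and over $i$, and use $\sum_j\|v_j-v_j^{G_j}\|_2\le\varepsilon m$. ∎

**Proof of Corollary 5.** For $a\in\{0,1\}$, let $p_a$ and $\tilde p_a$ be the joint densities of $(r_i=a,X_{G_i})$ under the two priors. Then
$$E|v_i^{G_i}-\tilde v_i|=\int|(1-\tilde v_i)(p_1-\tilde p_1)-\tilde v_i(p_0-\tilde p_0)|\le2d_{TV}(\pi_{G_i},\tilde\pi_{G_i}).$$
Combine this with Theorem 1. ∎

**Proof of Proposition 6.** Let $q=\lceil m/\log m\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_m\in\mathbb R^q$ with $|\langle u_i,u_j\rangle|\le\kappa:=C\log m/\sqrt m$ for $i\ne j$. Put
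$$\theta_i=\langle u_i,\xi\rangle+\sqrt\kappa\,\xi_0,$$
where $(\xi,\xi_0)$ is standard normal in $\mathbb R^{q+1}$. The correlations lie in $[0,2\kappa]$.

By Sauer's lemma, $r$ takes at most $\{em/(q+1)\}^{q+1}=e^{o(m)}$ values. Fix $\epsilon>0$. A configuration at Hamming distance at least $\epsilon m$ from $r$ is at least as close to $X$ as $r$ is with probability at most $e^{-\epsilon m/8}$. So the possible configuration nearest to $X$ has $o(m)$ errors in expectation. Hence $\operatorname{Av}_iE\operatorname{Var}(r_i\mid X)\to0$.

The correlation matrix of $\theta_{G_i}$ is within $2|G_i|\kappa=o(1)$ of the identity in Frobenius norm. So $r_{G_i}$ is within $o(1)$ of independent fair bits in total variation, uniformly in $i$. It follows that $E\operatorname{Var}(r_i\mid X_{G_i})\to3/16$. The difference of the two expected variances is $E(v_i-v_i^{G_i})^2$. ∎

## References

Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 183–185.

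Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.* 211, 221–238.

Bouyrie, R. (2017). An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

Chandra, N. K. and Bhattacharya, S. (2016). Asymptotic theory of dependent Bayesian multiple testing procedures under possible model misspecification. arXiv:1611.01369.

Chandra, N. K. and Bhattacharya, S. (2019). Non-marginal decisions: a novel Bayesian multiple testing procedure. *Electron. J. Stat.* 13, 1535–1570.

Dembo, A. and Montanari, A. (2010). Ising models on locally tree-like graphs. *Ann. Appl. Probab.* 20, 565–592.

Echave-Sustaeta Rodríguez, I., Abiad, A. and Röttger, F. (2026). Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154.

El Alaoui, A. and Montanari, A. (2021). On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields* 181. arXiv:1904.03313.

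Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 89–103.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 27–35.

Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2021). Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 22.

Graham, B. T. and Grimmett, G. R. (2006). Influence and sharp-threshold theorems for monotonic measures. *Ann. Probab.* 34, 1726–1745.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

Karmakar, R., Heller, R. and Rosset, S. (2022). Inference with approximate local false discovery rates. arXiv:2212.08856.

Koehler, F., Lifshitz, N., Minzer, D. and Mossel, E. (2023). Influences in mixing measures. arXiv:2307.07625.

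Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Müller, P., Parmigiani, G., Robert, C. and Rousseau, J. (2004). Optimal sample size for multiple testing: the case of gene expression microarrays. *J. Amer. Statist. Assoc.* 99, 990–1001.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10, 496–499.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 373–387.

Razborov, A. A. (1992). On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 76–83.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.

Robere, R. and Zuiddam, J. (2021). Amortized circuit complexity, formal complexity measures, and catalytic algorithms. *Proc. FOCS*.

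Sarkar, S. K., Zhou, T. and Ghosh, D. (2008). A general decision theoretic formulation of procedures controlling FDR and FNR from a Bayesian perspective. *Statist. Sinica* 18, 925–945.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *J. R. Stat. Soc. B* 71, 393–424.

Vo, T. et al. (2019). Dimension constraints improve hypothesis testing for large-scale, graph-associated, brain-image data. arXiv:1908.07176.

Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Stat. Interface* 4, 417–430.
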